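\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\one}{\bm{1}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\averes}{\bar{\mathcal{R}}}
\newcommand{\Jw}{J_{\mathrm{w}}}
\newcommand{\din}{\delta_{\mathrm{in}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the effective resistance bounds for\\
linear consensus on strongly connected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
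\maketitle

\begin{abstract}
We consider the linear quadratic (LQ) cost of linear consensus with an
irreducible stochastic matrix $P$ whose diagonal is positive. Yonaiyama and
Sato bounded this cost from above by average effective resistances, and from
below when $P$ commutes with its time reversal $P^*$. We give a short,
self-contained proof of both of their main theorems. Squaring a Lyapunov
equation replaces the majorization of singular values, and completing a square
replaces the construction with back-and-forth paths and pivot nodes. Under the
same commutation assumption, the proof improves their lower bounds in terms of
the unweighted graph by a factor of at least $2\din-1$, where $\din$ is the
maximum indegree.
\end{abstract}

\noindent\textbf{Key words.} Linear consensus, Effective resistance,
Reversiblization, Lyapunov equation

\section{Introduction}

In linear consensus, the agents of a network approach a common value by
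repeatedly averaging the values of their neighbors. The LQ cost adds up the
squared errors made along the way, and it also equals the disagreement that
persists under additive white noise. A basic question is how this cost depends
on the network. It has been approached in several ways:
\begin{itemize}
\item \textbf{Eigenvalues}: Carli, Garin, and Zampieri \cite{CGZ} studied
Cayley graphs and related families through their spectra.
\item \textbf{Resistances and hitting times}: For a reversible matrix $P$,
Lovisari, Garin, and Zampieri \cite{LGZ} bounded the cost by average effective
resistances. Jadbabaie and Olshevsky \cite{JO} expressed a weighted cost
exactly by hitting times, again for reversible $P$.
\item \textbf{Reversiblization}: Yonaiyama and Sato \cite{YS} carried the
bounds of \cite{LGZ} over to nonreversible $P$ by means of the multiplicative
reversiblization $P^*P$ of Fill \cite{Fill}. Their lower bounds assume
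$P^*P=PP^*$.
\end{itemize}

This paper gives a simpler proof of the two main results of \cite{YS}, its
Theorems 3.3 and 3.6, under the same hypotheses. The only earlier proof that we
know is the one in \cite{YS}. It has three ingredients, which we replace as
follows.
\begin{enumerate}
\item The passage from $P$ to $P^*P$ rests in \cite{YS} on a cited comparison
between the singular values of a matrix power and the powers of the singular
values. That comparison holds in the sense of weak majorization
\cite{Fan,MOA}, although not index by index, and this suffices there. We sum
over time first. The inequality that remains follows by squaring a Lyapunov
equation and taking the trace (Lemma~\ref{lem:trace}).
\item The passage to resistances uses a formula for the Green matrix quoted
from \cite{LGZ}. We verify the equivalent identity directly from Kirchhoff's
equation (Lemma~\ref{lem:res}).
\item The passage to the unweighted graph goes through the graph of $P^*P$ and
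two more auxiliary graphs. Edges are subdivided, the new nodes are shorted to
pivot nodes, and back-and-forth paths are counted. We use one identity between
quadratic forms (Lemma~\ref{lem:graph}). It involves no auxiliary graph and no
degree, and it gives a better constant.
\end{enumerate}
Table~\ref{tab} summarizes the comparison. Beyond the existence of the
invariant measure, we use only elementary linear algebra.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs}\label{tab}
\smallskip
\begin{tabular}{l|ll}
\hline
Step & Proof in \cite{YS} & Present proof\\
\hline\hline
From $P$ to $P^*P$ & Majorization (cited) & Squaring $X=I+AXA^\T$\\
To resistances & Green matrix formula (cited) & Direct verification\\
To the unweighted graph & Three auxiliary graphs & Completing a square\\
\hline
\end{tabular}
\end{table}

Several of the ideas are borrowed. The order of the three steps and the
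weighting of resistances by the invariant measure come from \cite{LGZ,YS}. The
inequality of Lemma~\ref{lem:trace} is a consequence of Fan's theorem
\cite{Fan}, and singular value bounds for Lyapunov equations are studied in
\cite{TCTM}; what we contribute is its short proof. Lemma~\ref{lem:res} is the
classical resistance formula for Kemeny's constant, which is also the content
of \cite[Lemma 3.5]{YS}. The comparison of the Dirichlet forms of $P^*P$ and
$P$ behind Lemma~\ref{lem:graph} is a standard device in the theory of mixing
times \cite{Fill,MT}.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main}
states and proves the two theorems. Section~\ref{sec:ex}, which is not needed
for the proofs, examines the commutation assumption and the sharpness of the
constants. Section~\ref{sec:concl} closes the paper.

\subsection*{Notations}
All matrices are real. We write $\e_u$ for the $u$-th standard basis vector and
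$\one$ for the all-ones vector. The spectral and Frobenius norms are
$\|\cdot\|$ and $\|\cdot\|_\F$; they satisfy
$\|AEA^\T\|_\F\le\|A\|^2\|E\|_\F$. For symmetric matrices, $M\preceq N$ means
that $N-M$ is positive semidefinite. A sum over $u,v$ runs over all ordered
pairs in $\{1,\dots,n\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Consensus matrices}
A \emph{consensus matrix} is an irreducible, row stochastic $n\times n$ matrix
$P$ with positive diagonal. It defines the iteration $\x(t+1)=P\x(t)$. We take
$n\ge2$, since all costs and resistances vanish for $n=1$. The \emph{invariant
measure} of $P$ is the unique positive vector $\bpi$ with $\bpi^\T P=\bpi^\T$
and $\bpi^\T\one=1$. Put $\varPi:=\diag(\bpi)$. The \emph{time reversal}
$P^*:=\varPi^{-1}P^\T\varPi$ satisfies $P^*\one=\one$ and
$\bpi^\T P^*=\bpi^\T$.

The extreme entries of $\bpi$ are denoted by $\pi_{\min},\pi_{\max}$, and the
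extreme nonzero entries of $P$ by $p_{\min},p_{\max}$. The maximum indegree
$\din\ge1$ is the largest number of nonzero off-diagonal entries in a column of
$P$. The connected undirected graph $\G(P)$ joins distinct nodes $u$ and $v$
whenever $P_{uv}>0$ or $P_{vu}>0$.

\subsection{Performance measures}
The LQ cost and its weighted version are
\begin{equation}\label{eq:costs}
J(P):=\frac1n\sum_{t\ge0}\|P^t-\one\bpi^\T\|_\F^2,\qquad
\Jw(P):=\sum_{t\ge0}\|\varPi^{1/2}(P^t-\one\bpi^\T)\|_\F^2 .
\end{equation}
These agree with the trace formulas in \cite{YS}, because
$P^t(I-\one\bpi^\T)=P^t-\one\bpi^\T$.

\subsection{Effective resistance}
A \emph{conductance matrix} $C$ is symmetric, nonnegative, and irreducible. Its
Laplacian $L(C):=\diag(C\one)-C$ satisfies
\begin{equation}\label{eq:energy}
\x^\T L(C)\x=\sum_{u<v}C_{uv}(x_u-x_v)^2,
\end{equation}
so it is positive semidefinite and its kernel is spanned by $\one$. The
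\emph{effective resistance} is $\res_{uv}(C):=y_u-y_v$, where $\y$ is any
solution of Kirchhoff's equation $L(C)\y=\e_u-\e_v$. Its average is
\[
\averes(C):=\frac1{2n^2}\sum_{u,v}\res_{uv}(C).
\]
For a graph $\G$, the symbols $L(\G)$, $\res_{uv}(\G)$, and $\averes(\G)$ refer
to unit conductances on its edges.

With $\y$ as above, every $\x$ satisfies
\[
2(x_u-x_v)-\x^\T L(C)\x=\res_{uv}(C)-(\x-\y)^\T L(C)(\x-\y).
\]
Thus $\res_{uv}(C)$ is the maximum of the left-hand side over $\x$, which is
Dirichlet's principle. Since $\res_{uv}(\alpha C')=\res_{uv}(C')/\alpha$ for
$\alpha>0$, any two conductance matrices $C,C'$ satisfy
\begin{equation}\label{eq:mono}
L(C)\preceq\alpha L(C')\quad\Longrightarrow\quad
\res_{uv}(C')\le\alpha\,\res_{uv}(C)\quad\text{for all }u,v.
\end{equation}

\section{Performance bounds by effective resistance}\label{sec:main}

Throughout this section, $P$ is a consensus matrix and
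\[
C_{P^*P}:=n\varPi P^*P=nP^\T\varPi P,\qquad
A:=\varPi^{1/2}(P-\one\bpi^\T)\varPi^{-1/2}.
\]

\subsection{Properties of $P^*P$ and a trace inequality}
The matrix $C_{P^*P}$ is symmetric, and its $(u,v)$ entry is
$n\sum_w\pi_wP_{wu}P_{wv}$. Keeping only the term $w=u$ or $w=v$ gives
\begin{equation}\label{eq:edge}
(C_{P^*P})_{uv}\ge n\pi_{\min}p_{\min}^2
\quad\text{for every edge $\{u,v\}$ of $\G(P)$}.
\end{equation}
In particular, $C_{P^*P}$ is a conductance matrix. Its Laplacian is
$L(C_{P^*P})=n(\varPi-P^\T\varPi P)$, because $C_{P^*P}\one=n\bpi$. From
$(P-\one\bpi^\T)^\T\varPi(P-\one\bpi^\T)=P^\T\varPi P-\bpi\bpi^\T$ we obtain
\begin{equation}\label{eq:M}
\varPi^{1/2}(I-A^\T A)\varPi^{1/2}=\tfrac1nL(C_{P^*P})+\bpi\bpi^\T .
\end{equation}
The right-hand side is positive definite by \eqref{eq:energy} and
$\bpi^\T\one=1$. Hence $\|A\|<1$. Also,
$A^\T=\varPi^{1/2}(P^*-\one\bpi^\T)\varPi^{-1/2}$, so
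\begin{equation}\label{eq:normal}
A^\T A-AA^\T=\varPi^{1/2}(P^*P-PP^*)\varPi^{-1/2}.
\end{equation}

The next lemma is the step that handles nonreversibility.

\begin{lemma}\label{lem:trace}
Every real $n\times n$ matrix $A$ with $\|A\|<1$ satisfies
\[
\sum_{t\ge0}\|A^t\|_\F^2\le\tr\bigl[(I-A^\T A)^{-1}\bigr],
\]
with equality if $A^\T A=AA^\T$.
\end{lemma}

\begin{proof}
Consider the symmetric matrices
\[
B:=A^\T A,\qquad X:=\sum_{t\ge0}A^t(A^\T)^t,\qquad
Y:=\sum_{t\ge0}B^t=(I-B)^{-1},\qquad E:=X-Y.
\]
The claim is that $\tr E\le0$. Square the equation $X=I+AXA^\T$ and use the
cyclicity of the trace:
\[
\tr[X^2]=n+2\tr[BX]+\tr[BXBX]=\tr[(I+BX)^2].
\]
Since $I+BY=Y$, this reads $\tr[(Y+E)^2]=\tr[(Y+BE)^2]$. Expanding both sides
and using $Y-YB=I$, we find
\begin{equation}\label{eq:gap}
2\tr E=\tr[BEBE]-\tr[E^2]=\|AEA^\T\|_\F^2-\|E\|_\F^2\le0.
\end{equation}
If $A^\T A=AA^\T$, the series for $X$ and $Y$ agree term by term.
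\end{proof}

\subsection{Bounds for $J(P)$ and $\Jw(P)$ in terms of $\averes(C_{P^*P})$}
We now turn to the first of the two theorems.

\begin{theorem}[{\cite[Theorem 3.3]{YS}}]\label{thm:one}
Every consensus matrix $P$ satisfies
\[
J(P)\le\frac{\pi_{\max}^3n^2}{\pi_{\min}}\averes(C_{P^*P}),\qquad
\Jw(P)\le\pi_{\max}^3n^3\averes(C_{P^*P}).
\]
If $P^*P=PP^*$, then also
\[
J(P)\ge\frac{\pi_{\min}^3n^2}{\pi_{\max}}\averes(C_{P^*P}),\qquad
\Jw(P)\ge\pi_{\min}^3n^3\averes(C_{P^*P}).
\]
\end{theorem}

For the proof, we express the trace in Lemma~\ref{lem:trace} by resistances.

\begin{lemma}\label{lem:res}
For every consensus matrix $P$,
\[
\tr\bigl[(I-A^\T A)^{-1}\bigr]-1=\frac n2\sum_{u,v}\pi_u\pi_v\res_{uv}(C_{P^*P}).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the inverse of the symmetric matrix \eqref{eq:M}. That matrix maps
$\one$ to $\bpi$, so $Z\bpi=\one$ and $\frac1nL(C_{P^*P})Z=I-\bpi\one^\T$.
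Hence $\frac1nZ(\e_u-\e_v)$ solves Kirchhoff's equation, and
\[
n\res_{uv}(C_{P^*P})=Z_{uu}+Z_{vv}-2Z_{uv}.
\]
Multiplying by $\pi_u\pi_v/2$ and summing gives $\tr[\varPi Z]-\bpi^\T Z\bpi$.
Here $\bpi^\T Z\bpi=1$, and
$\varPi^{1/2}Z\varPi^{1/2}=(I-A^\T A)^{-1}$ by \eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let
\[
H:=\sum_{t\ge0}\sum_{u,v}\frac{\pi_u}{\pi_v}\bigl((P^t)_{uv}-\pi_v\bigr)^2 .
\]
By \eqref{eq:costs}, $J(P)$ and $\Jw(P)$ are the same sum with the weight
$\pi_u/\pi_v$ replaced by $1/n$ and $\pi_u$, respectively. Therefore
\begin{equation}\label{eq:weights}
\frac{\pi_{\min}}{n\pi_{\max}}H\le J(P)\le\frac{\pi_{\max}}{n\pi_{\min}}H,
\qquad \pi_{\min}H\le\Jw(P)\le\pi_{\max}H.
\end{equation}
For $t\ge1$ we have $P^t-\one\bpi^\T=(P-\one\bpi^\T)^t$, so the inner sum in
$H$ is $\|A^t\|_\F^2$. For $t=0$ it is $n-2+1=\|I\|_\F^2-1$.
Lemmas~\ref{lem:trace} and~\ref{lem:res} now give
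\begin{equation}\label{eq:H}
H=\sum_{t\ge0}\|A^t\|_\F^2-1\le\frac n2\sum_{u,v}\pi_u\pi_v\res_{uv}(C_{P^*P}),
\end{equation}
with equality if $P^*P=PP^*$, by \eqref{eq:normal}. The right-hand side lies
between $n^3\pi_{\min}^2\averes(C_{P^*P})$ and
$n^3\pi_{\max}^2\averes(C_{P^*P})$. Substituting into \eqref{eq:weights} yields
all four bounds.
\end{proof}

\subsection{Bounds for $J(P)$ and $\Jw(P)$ in terms of the graph}
The second theorem is \cite[Theorem 3.6]{YS}, with stronger lower bounds
inserted as the middle terms of \eqref{eq:low1} and \eqref{eq:low2}.

\begin{theorem}\label{thm:two}
Every consensus matrix $P$ satisfies
\[
J(P)\le\frac{\pi_{\max}^3n}{p_{\min}^2\pi_{\min}^2}\averes(\G(P)),\qquad
\Jw(P)\le\frac{\pi_{\max}^3n^2}{p_{\min}^2\pi_{\min}}\averes(\G(P)).
\]
If $P^*P=PP^*$, then also, with $f(\delta):=4\delta^2+2\delta-2$,
\begin{align}
J(P)&\ge\frac{\pi_{\min}^3n}{2p_{\max}\pi_{\max}^2}\averes(\G(P))
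\ge\frac{\pi_{\min}^3n}{p_{\max}^2f(\din)\pi_{\max}^2}\averes(\G(P)),
\label{eq:low1}\\
\Jw(P)&\ge\frac{\pi_{\min}^3n^2}{2p_{\max}\pi_{\max}}\averes(\G(P))
\ge\frac{\pi_{\min}^3n^2}{p_{\max}^2f(\din)\pi_{\max}}\averes(\G(P)).
\label{eq:low2}
\end{align}
In both lines, the middle term is at least $2\din-1$ times the last.
\end{theorem}

We deduce it from Theorem~\ref{thm:one} by comparing the two networks. The
comparison needs no commutation assumption.

\begin{lemma}\label{lem:graph}
For every consensus matrix $P$ and all nodes $u,v$,
\[
\frac{\res_{uv}(\G(P))}{2n\pi_{\max}p_{\max}}\le\res_{uv}(C_{P^*P})
\le\frac{\res_{uv}(\G(P))}{n\pi_{\min}p_{\min}^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, it suffices to show that
\[
n\pi_{\min}p_{\min}^2\,L(\G(P))\preceq L(C_{P^*P})\preceq
2n\pi_{\max}p_{\max}\,L(\G(P)).
\]
The first inequality follows from \eqref{eq:energy} and \eqref{eq:edge}. For
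the second, use $P\one=\one$ and $\bpi^\T P=\bpi^\T$, and complete the square:
\begin{equation}\label{eq:square}
\sum_{u,v}\pi_uP_{uv}(x_u-x_v)^2=2\x^\T\varPi\x-2\x^\T\varPi P\x
=\tfrac1n\x^\T L(C_{P^*P})\x+(\x-P\x)^\T\varPi(\x-P\x).
\end{equation}
The last term is nonnegative. The left-hand side is at most
$2\pi_{\max}p_{\max}\,\x^\T L(\G(P))\x$, since each edge corresponds to two
ordered pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Average Lemma~\ref{lem:graph} over $u,v$ and substitute into
Theorem~\ref{thm:one}. This gives the upper bounds and the first inequalities
in \eqref{eq:low1} and \eqref{eq:low2}. The entries of $P$ sum to $n$ and at
most $n(\din+1)$ of them are nonzero, so $(\din+1)p_{\max}\ge1$. The remaining
claims follow from $\din\ge1$ and
\[
p_{\max}^2f(\din)=2p_{\max}(2\din-1)\cdot(\din+1)p_{\max}
\ge2p_{\max}(2\din-1).\qedhere
\]
\end{proof}

For normal matrices, the invariant measure drops out of the bounds.

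\begin{corollary}\label{cor:normal}
If $P$ is a consensus matrix with $P^\T P=PP^\T$, then
\[
\frac{1}{2p_{\max}}\averes(\G(P))\le J(P)=\averes(P^\T P)
\le\frac1{p_{\min}^2}\averes(\G(P)).
\]
\end{corollary}

\begin{proof}
By normality, $(I-P^\T)\one$ has the same Euclidean length as
$(I-P)\one=\bm0$. Hence $\bpi=\one/n$, $P^*=P^\T$, and $C_{P^*P}=P^\T P$. Now
apply Theorems~\ref{thm:one} and~\ref{thm:two}.
\end{proof}

\section{Examples and applications}\label{sec:ex}

\subsection{Role of the assumption $P^*P=PP^*$}
The lower bounds use commutation only to obtain equality in \eqref{eq:H}. No
weaker hypothesis gives that equality.

\begin{proposition}
For a consensus matrix $P$, equality holds in \eqref{eq:H} if and only if
$P^*P=PP^*$.
\end{proposition}

\begin{proof}
Sufficiency was shown above. Suppose that equality holds, so that $\tr E=0$ in
the proof of Lemma~\ref{lem:trace}. Since $\|A\|<1$, \eqref{eq:gap} forces
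$X=Y$. Then
\[
(I-A^\T A)^{-1}=Y=I+AYA^\T=\sum_{t\ge0}(AA^\T)^t=(I-AA^\T)^{-1},
\]
and \eqref{eq:normal} gives $P^*P=PP^*$.
\end{proof}

\subsection{Cayley graphs}
Cayley matrices on finite abelian groups are normal, so
Corollary~\ref{cor:normal} covers all such consensus matrices. Two examples
show that neither of its bounds can be improved by a constant factor. Let
$n\ge3$, let $S$ be the $n\times n$ cyclic shift, and let $\G$ be the cycle,
with Laplacian $L=2I-S-S^\T$.

For $P=(I+S)/2$ we have $L(P^\T P)=L/4$. Thus
$J(P)=4\averes(\G)=\averes(\G)/p_{\min}^2$, and the upper bound is attained.

For $P=(I+S+S^\T)/3=I-L/3$ we have $L(P^\T P)=(6L-L^2)/9$. Each nonzero
eigenvalue $\mu$ of $L$ lies in $(0,4]$, so
\[
\frac{9}{6\mu-\mu^2}=\frac32\Bigl(\frac1\mu+\frac1{6-\mu}\Bigr)
\le\frac3{2\mu}+\frac34 .
\]
We use the standard fact that $n\averes(C)$ is the sum of the reciprocals of
the nonzero eigenvalues of $L(C)$. Together with Corollary~\ref{cor:normal}, it
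gives
\[
\tfrac32\averes(\G)\le J(P)\le\tfrac32\averes(\G)+\tfrac34 .
\]
Nodes $k$ steps apart on the cycle have resistance $k(n-k)/n$, so
$\averes(\G)=(n^2-1)/(12n)$. Hence $J(P)/\averes(\G)\to3/2=1/(2p_{\max})$ as
$n\to\infty$, and the lower bound is asymptotically attained.

In general, the two bounds of Corollary~\ref{cor:normal} differ by the factor
$2p_{\max}/p_{\min}^2$. For the tori in \cite[Section 4.2]{YS}, this is $6$
instead of $18$ in the two-dimensional example with all weights $1/3$. It is
$2000$ instead of $275400$ in the three-dimensional example with
$p_{\min}=0.01$ and $p_{\max}=0.1$.

\section{Conclusion}\label{sec:concl}

We have proved both main theorems of \cite{YS} from two quadratic identities,
\eqref{eq:gap} and \eqref{eq:square}, linked by a direct computation of
resistances. The upper bounds hold for every consensus matrix. The lower bounds
assume $P^*P=PP^*$, as in \cite{YS}, and their constants no longer involve the
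indegree. Since Lemma~\ref{lem:graph} holds without that assumption, any
reverse form of \eqref{eq:H} for a wider class of matrices would give lower
bounds of both kinds for that class.

\end{document}
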